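\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Explicit Witnesses:\\Short Proofs of Limits for Learning and Pseudorandomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial regression learns halfspaces whenever polynomials approximate them well. Bun and Steinke showed that such approximations cease to exist just beyond the log-concave distributions: under a density bounded below by a multiple of $\exp(-|x|^\gamma)$, with $0<\gamma<1$, the sign function is at positive $L_1$ distance from the polynomials. Their proof rests on two weighted polynomial inequalities of Nevai and Totik. We prove the theorem by evaluating one integral, of a kind that goes back to Stieltjes. The proof also gives an explicit constant. Under the density proportional to $\exp(-|x|^\gamma)$, every polynomial has error at least $\cos(\pi\gamma/2)^{1/\gamma}$.

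We also give a short proof of their second theorem, that Chernoff-type bounds with tail probability $\delta$ require $\Omega(\log(1/\delta))$-wise independence. Using only Lagrange interpolation, we write down a $k$-wise independent distribution with a heavy tail, for every $k$ and every threshold.
\end{abstract}

\section{Introduction}

There are two ways to show that polynomials cannot approximate a function. One can assume that an approximation exists and reach a contradiction from inequalities that all polynomials obey. Or one can exhibit a \emph{witness}: a function that is orthogonal to the polynomials but correlated with the target. Bun and Steinke \cite{BS} took the first route to obtain lower bounds in agnostic learning and in derandomization.

In this work, we take the second route. Our main goal is their inapproximability theorem for the sign function, but we treat their theorem on limited independence as well. The two witnesses have a common origin. We start from a family of distributions whose moments scale as powers of a parameter, and we give that parameter an imaginary value. The parameter is a scale in the first problem and the bias of a coin in the second. Both proofs are self-contained.

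\subsection{Agnostically Learning Halfspaces}

An agnostic learner for halfspaces sees arbitrarily labeled examples and must predict almost as well as the best function of the form $\sgn(v\cdot x-\theta)$.\footnote{We take $\sgn(0)=1$. Approximating polynomials have real coefficients.} Kalai et al.~\cite{KKMS} showed that $L_1$ polynomial regression achieves this if every halfspace is close in $L_1$ to a low-degree polynomial, and that this condition holds for log-concave distributions. The following class, defined in \cite{BS}, consists of distributions with heavier tails.

\begin{definition}\label{def:lsl}
A distribution on $\R$ is \emph{log-superlinear (LSL)}, with parameters $C>0$ and $\gamma\in(0,1)$, if it has a density $w$ with $w(x)\ge C\exp(-|x|^\gamma)$ for all $x$.
\end{definition}

\subsubsection{Our Results}

We prove the main theorem of Bun and Steinke \cite[Theorem 2]{BS} with an explicit value of $\eps$.

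\begin{theorem}\label{thm:main}
Let $\mathcal D$ be an LSL distribution with parameters $C$ and $\gamma$. Then every polynomial $p$, of any degree, satisfies
\[
\E_{x\sim\mathcal D}\,|p(x)-\sgn(x)|\ \ge\ \eps:=2C\,\Gamma(1+1/\gamma)\cos(\pi\gamma/2)^{1/\gamma}>0 .
\]
\end{theorem}

The multivariate version \cite[Theorem 3]{BS} follows with no loss.

\begin{theorem}\label{thm:multi}
Let $X$ be a random vector in $\R^n$ whose coordinate $X_1$ is LSL and independent of $(X_2,\dots,X_n)$. Then $\E\,|p(X)-\sgn(X_1)|\ge\eps$ for every polynomial $p$, with $\eps$ as in Theorem \ref{thm:main}.
\end{theorem}

The witness for Theorem \ref{thm:main} is
\begin{equation}\label{eq:g}
g(x)=\sgn(x)\,\sin\!\big(|x|^\gamma\tan(\pi\gamma/2)\big).
\end{equation}
It is bounded by $1$. Under the weight $e^{-|x|^\gamma}$, it is orthogonal to every polynomial and positively correlated with $\sgn$. Both facts are read off from a single identity in Section \ref{sec:one}.

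\subsubsection{Related Work}

The proof in \cite{BS} shows that a good approximation to $\sgn$ must be steep near the origin. It rules this out by combining a Markov-type inequality \cite{NT86} with a Nikolskii-type inequality \cite{NT87}. The difficulty lies in these two quoted results, whose constants must be independent of the degree. Slot, Tiegel, and Wiedmer \cite{STW} later extended the theorem to distributions with one heavy tail, with an application to testable learning.

The classical theory of Bernstein's approximation problem suggests another route. One bounds $\log|p|$ off the real axis by a Poisson integral (see \cite[Section 2]{Lub}), and uses compactness to show that limits of polynomials are analytic. Our proof needs no pointwise bound on $p$ or $p'$, and no compactness argument.

Functions with vanishing moments are old, and we claim no novelty for $g$ or for its orthogonality to the polynomials. Stieltjes \cite{Sti} observed that all moments of $e^{-x^{1/4}}\sin(x^{1/4})$ on the half-line are zero. Versions for other exponents and for the whole line, proved by the same Gamma integral that we use, are standard examples in the moment problem \cite{ST,Berg}. Ostrovska \cite{Ost} constructs such functions under a lower bound on the density like that of Definition \ref{def:lsl}, on the half-line, and L\'opez-Garc\'ia \cite{LG} constructs them under Krein's condition. What we add is the observation that the \emph{odd} example is a witness for the sign function, and that the formula which makes its moments vanish also computes its correlation.

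\subsection{Tail Bounds for Limited Independence}

A random $X\in\{\pm1\}^n$ is \emph{$k$-wise independent} if any $k$ or fewer of its coordinates are jointly uniform. For even $k$, the moment method \cite{SSS,BR} gives
\begin{equation}\label{eq:upper}
\Prob[\,|X\cdot r|\ge T\,]\le (nk/T^2)^{k/2}\qquad\text{for all } r\in\{\pm1\}^n .
\end{equation}
Following \cite{BS}, let $k(n,\delta,T)$ be the least $k$ such that $k$-wise independence forces $\Prob[|X\cdot r|\ge T]\le\delta$ for all such $r$. By \eqref{eq:upper}, independence of order $\log(1/\delta)$ is enough when $T$ is a large constant multiple of $\sqrt{n\log(1/\delta)}$. Bun and Steinke \cite[Theorems 7 and 23]{BS} gave a matching lower bound.

\subsubsection{Our Results}

We prove that lower bound in the following form, where $\log$ may be taken to base $e$ or base $2$.

\begin{theorem}\label{thm:kwise}
Let $c\ge5$ and $\delta\in(0,1)$, and suppose that $T=c\sqrt{n\log(1/\delta)}$ is at most $n$. Then
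\[
k(n,\delta,T)>\frac{\log(1/\delta)}{4\log c}.
\]
\end{theorem}

The statement in \cite{BS} has $9$ in place of $4$ and assumes $n\ge(12c)^2(3\log(1/\delta))^3$. We assume only that the tail event is nonempty.\footnote{Their assumption implies $T\le n$ whenever $\delta\le0.98$. For larger $\delta$, both lower bounds are below $1$.} Theorem \ref{thm:kwise} comes from an explicit construction.

\begin{theorem}\label{thm:tail}
For all integers $n,k\ge1$ and all $T\in[0,n]$, there is a $k$-wise independent $X\in\{\pm1\}^n$ with
\[
\Prob[X_1+\dots+X_n\ge T]\ \ge\ \left(e^3\Big(3+\frac{2T^2}{nk}\Big)\right)^{-k/2}.
\]
\end{theorem}

For $T\ge\sqrt{nk}$ the right side is at least $(nk/(101T^2))^{k/2}$, which matches \eqref{eq:upper} up to the constant in the base.

\subsubsection{Related Work}

The argument of \cite{BS} uses linear programming duality, symmetrization, a passage from a discrete to a continuous domain, and the extremal growth of Chebyshev polynomials. It loses a factor polynomial in $n$, and so needs $\delta$ to be polynomially small. Derksen, Ivanov, Lee, and Viola \cite[Theorem 4]{DILV2} removed this loss by following the same outline with an inequality of Erd\'elyi. For $k\le(n/9)^{1/3}$ and $\sqrt{nk}\le T\le n$, they obtain tail probability $\frac13k^{-3/2}(nk/(16T^2))^{k/2}$. Their constant in the base is better than ours. On the other hand, our proof uses none of these tools, exhibits the distribution, and allows every $k$.

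Our ingredients have been used elsewhere. Correcting the low-degree Fourier coefficients of a distribution is a standard way to make it $k$-wise independent \cite{AGM,OZ}. Products of the form $\prod_\ell(1+itx_\ell)$ are a device of Salem and Zygmund \cite{SZ}. Treating the bias as the variable of a univariate polynomial is common in analysis on the hypercube (see e.g.~\cite{EI}).

\section{Agnostically Learning Halfspaces}

\subsection{Lower Bound for One Variable}\label{sec:one}

Fix $\gamma\in(0,1)$ and write
\[
\phi=\frac{\pi\gamma}{2},\qquad \rho=(\cos\phi)^{1/\gamma},\qquad Z=\int_\R e^{-|x|^\gamma}\,dx=2\,\Gamma(1+1/\gamma).
\]
The assumption $\gamma<1$ is used only to ensure that $\phi<\pi/2$.

\begin{proposition}\label{prop:main}
For every polynomial $p$,
\[
\int_\R|p(x)-\sgn(x)|\,e^{-|x|^\gamma}\,dx\ \ge\ \rho Z .
\]
\end{proposition}

\begin{proof}
For every integer $m\ge0$ and every complex $z$ with $\operatorname{Re}z>0$,
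\begin{equation}\label{eq:scale}
\int_0^\infty x^m e^{-zx^\gamma}\,dx=\big(z^{-1/\gamma}\big)^{m+1}\int_0^\infty x^m e^{-x^\gamma}\,dx ,
\end{equation}
where $z^{-1/\gamma}$ is the principal power. Indeed, for real $z>0$ this is the substitution $x\mapsto z^{-1/\gamma}x$, and both sides are analytic in the right half-plane.\footnote{On $\operatorname{Re}z\ge s>0$, the left integrand is dominated by the integrable function $x^me^{-sx^\gamma}$.}

Take $z=1-i\tan\phi=e^{-i\phi}/\cos\phi$, so that $z^{-1/\gamma}=i\rho$. With $g$ as in \eqref{eq:g}, the imaginary part of \eqref{eq:scale} gives
\[
\int_0^\infty x^m g(x)\,e^{-x^\gamma}\,dx=
\begin{cases}
\rho Z/2 & \text{if } m=0,\\
0 & \text{if $m$ is odd.}
\end{cases}
\]
Now consider the weight $e^{-|x|^\gamma}$ on all of $\R$. Since $g$ is odd, it is orthogonal to the even powers of $x$. By the display and symmetry, it is also orthogonal to the odd powers, and its inner product with $\sgn$ is $\rho Z$. As $|g|\le1$,
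\[
\int_\R|\sgn(x)-p(x)|\,e^{-|x|^\gamma}\,dx\ \ge\ \int_\R\big(\sgn(x)-p(x)\big)\,g(x)\,e^{-|x|^\gamma}\,dx=\rho Z .\qedhere
\]
\end{proof}

An LSL density is at least $Ce^{-|x|^\gamma}$, so the error under it is at least $C\rho Z=\eps$. This proves Theorem \ref{thm:main}.

The witness also describes a hard learning instance. Draw $x$ with density $e^{-|x|^\gamma}/Z$, and draw a label $y\in\{\pm1\}$ with $\E[y\mid x]=g(x)$. The halfspace $\sgn(x)$ errs with probability $(1-\rho)/2$, which is $1/4$ when $\gamma=1/2$. However, $\E|y-p(x)|\ge\E[1-yp(x)]=1$ for every polynomial $p$. Thus, at every degree, the expected $L_1$ loss is minimized by the zero polynomial, and any threshold of that polynomial errs with probability $1/2$.

\subsection{Lower Bound for Several Variables}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
For each fixed $y\in\R^{n-1}$, the function $p(\cdot,y)$ is a univariate polynomial. Theorem \ref{thm:main} therefore gives $\E\,|p(X_1,y)-\sgn(X_1)|\ge\eps$. Average over $y$ drawn from the distribution of $(X_2,\dots,X_n)$, using independence and Tonelli's theorem.
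\end{proof}

\section{Tail Bounds for Limited Independence}

The argument has two parts:
\begin{itemize}
\item[\S\ref{sec:interp}] We find a bounded function with the same low-degree Fourier coefficients as the density of $n$ independent biased coins.
\item[\S\ref{sec:lb}] We add a small multiple of the difference between the two to the uniform density. The result is $k$-wise independent and inherits a heavy tail from the biased coins.
\end{itemize}

\subsection{Coins with Imaginary Bias}\label{sec:interp}

Expectations of functions on $\{\pm1\}^n$, and densities, are taken with respect to the uniform distribution. For $S\subseteq[n]$, let $\chi_S(x)=\prod_{\ell\in S}x_\ell$. A density $\psi$ is $k$-wise independent exactly when $\E[\psi\chi_S]=0$ for $1\le|S|\le k$, because the characters on a set of coordinates span all functions of those coordinates. For complex $z$, define
\[
R_z(x)=\prod_{\ell=1}^n(1+zx_\ell),\qquad\text{so that}\qquad \E[R_z\chi_S]=z^{|S|}.
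\]
For $\mu\in[0,1]$, the function $R_\mu$ is the density of $n$ independent signs of mean $\mu$. For purely imaginary $z$, the modulus of $R_z$ is the constant $(1+|z|^2)^{n/2}$.

\begin{lemma}\label{lem:interp}
For every $\mu\in[0,1]$ and $k\ge1$, there is a function $h:\{\pm1\}^n\to\R$ with $\E[h\chi_S]=\mu^{|S|}$ for all $|S|\le k$, and
\[
|h|\le M:=\tfrac12\big(e^3(1+n\mu^2/k)\big)^{k/2}.
\]
\end{lemma}

\begin{proof}
Let $a=1/\sqrt{nk}$, take the nodes $z_j=i(2j-k)a$ for $j=0,\dots,k$, and set
\[
h=\operatorname{Re}\sum_{j=0}^k\lambda_jR_{z_j},\qquad\text{where}\quad\lambda_j=\prod_{\ell\ne j}\frac{\mu-z_\ell}{z_j-z_\ell}.
\]
Lagrange interpolation gives $\sum_j\lambda_jz_j^m=\mu^m$ for $0\le m\le k$, which is the first claim. Each node is purely imaginary with $|z_j|^2\le k/n$. Hence $|R_{z_j}|\le e^{k/2}$ and
\[
\sum_{j=0}^k|\lambda_j|\le\sum_{j=0}^k\frac{(\mu^2+k/n)^{k/2}}{(2a)^k\,j!\,(k-j)!}=\frac{k^k}{k!}\,(1+n\mu^2/k)^{k/2}.
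\]
Finally $k^k/k!\le e^k/2$, since two terms of the power series for $e^k$ equal $k^k/k!$. Multiplying these bounds gives $|h|\le M$.
\end{proof}

\subsection{The Lower Bound}\label{sec:lb}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Let $\mu=\min\{1,(T+\sqrt n)/n\}$, take $h$ and $M$ from Lemma \ref{lem:interp}, and define
\[
\psi=1+\frac{R_\mu-h}{M}.
\]
Since $h\le M$, we have $\psi\ge R_\mu/M\ge0$. The function $R_\mu-h$ is orthogonal to every $\chi_S$ with $|S|\le k$, including the constant function. So $\psi$ is the density of a $k$-wise independent random variable $X$.

Let $W$ be a sum of $n$ independent signs of mean $\mu$. If $\mu=1$, then $W=n\ge T$. Otherwise $W$ has mean $T+\sqrt n$ and variance at most $n$, so
\[
\Prob[W<T]\le\frac{\E[(T+2\sqrt n-W)^2]}{4n}\le\frac12 .
\]
In both cases, the inequality $\psi\ge R_\mu/M$ gives
\[
\Prob[X_1+\dots+X_n\ge T]\ \ge\ \frac{\Prob[W\ge T]}{M}\ \ge\ \big(e^3(1+n\mu^2/k)\big)^{-k/2}.
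\]
The theorem follows because $n\mu^2\le2+2T^2/n$ and $k\ge1$.
\end{proof}

It remains to substitute the parameters.

\begin{proof}[Proof of Theorem \ref{thm:kwise}]
Let $k=\lfloor\log(1/\delta)/(4\log c)\rfloor$. It suffices to find a $k$-wise independent $X$ with $\Prob[X_1+\dots+X_n\ge T]>\delta$. If $k=0$, take the constant vector $(1,\dots,1)$.

Otherwise, put $u=\ln(1/\delta)/k\ge4\ln c$. For either base of the logarithm, $T^2/(nk)\le\frac32c^2u$. We also have $4e^3<5^4\le e^u$, $c^2\le e^{u/2}$, and $u\le e^{u/2}$. Therefore
\[
e^3\Big(3+\frac{2T^2}{nk}\Big)\le e^3(3+3c^2u)\le 4e^3c^2u<e^{2u},
\]
and Theorem \ref{thm:tail} gives a tail probability greater than $e^{-uk}=\delta$.
\end{proof}

\section{Further Work}

What is the exact distance from $\sgn$ to the polynomials under the density $e^{-|x|^\gamma}/Z$? Proposition \ref{prop:main} and the zero polynomial place it between $\cos(\pi\gamma/2)^{1/\gamma}$ and $1$. These bounds meet as $\gamma\to0$, but we do not claim that the lower bound is optimal for any fixed $\gamma$.

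We also made no attempt to optimize the constant in Theorem \ref{thm:tail}. How close to the moment bound can one get with a better choice of interpolation nodes?

\end{document}
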